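# Dimensionality of complementary data in nonlinear ICA: a logarithmic threshold for stable source recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear independent component analysis (ICA) can be made identifiable by complementary data, given which the sources are independent. Sasaki and Takenouchi (2022) recover $D_{\mathrm x}$ sources under conditions that require complementary data of dimension $D_{\mathrm u}\ge 2D_{\mathrm x}$ or $D_{\mathrm u}\ge D_{\mathrm x}$, and they observe that recovery deteriorates for smaller $D_{\mathrm u}$. However, exact identifiability is already possible for $D_{\mathrm u}=1$. This paper determines how the dimension governs the *stability* of recovery when the source densities are analytic in the complementary data. For every such model with $D_{\mathrm u}\le c\log D_{\mathrm x}$, we construct a spurious solution that scrambles the sources but changes the data distribution by only $\exp(-cD_{\mathrm u}D_{\mathrm x}^{1/(D_{\mathrm u}+1)})$. We then construct models for which this exponent is optimal up to a constant factor, even against arbitrary measurable mixing functions and unknown source densities. Consequently, a polynomial number of samples can suffice to select the correct representation if and only if $D_{\mathrm u}=\Omega(\log D_{\mathrm x})$. For densities that are also analytic in the sources, logarithmic dimension remains necessary when the mixing functions are volume-preserving and 2-bi-Lipschitz.

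## 1 Introduction

Nonlinear ICA seeks latent source components from an unknown invertible mixture of them. Independence alone does not determine the sources (Hyvärinen and Pajunen, 1999). A successful remedy is to observe complementary data, also called an auxiliary variable, given which the sources are independent (Hyvärinen et al., 2019; Khemakhem et al., 2020).

Sasaki and Takenouchi (2022) drew attention to the *dimension* $D_{\mathrm u}$ of the complementary data. Their two recovery results for $D_{\mathrm x}$ sources assume $D_{\mathrm u}\ge2D_{\mathrm x}$ and $D_{\mathrm u}\ge D_{\mathrm x}$, respectively, and their experiments show poor recovery when $D_{\mathrm u}<D_{\mathrm x}$. It is natural to ask how far these requirements can be lowered.

For exact identifiability, they can be removed. The variability condition of Hyvärinen et al. (2019) allows a scalar auxiliary variable, and we check below that the model used in those experiments satisfies it for every $D_{\mathrm u}\ge1$. The meaningful question is therefore quantitative: how well can a wrong representation fit the data?

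This paper answers the question for source densities that are analytic in the complementary data. At recovery accuracy $\delta$, the answer is governed by

$$\Lambda:=D_{\mathrm u}\,\bigl(D_{\mathrm x}\log(1/\delta)\bigr)^{1/(D_{\mathrm u}+1)}. \tag{1}$$

First, when $D_{\mathrm u}\le c\log D_{\mathrm x}$, *every* such model has a wrong representation whose total variation error and excess contrastive loss are at most $e^{-c\Lambda}$. With scalar complementary data, for example, $\exp(\Omega(\sqrt{D_{\mathrm x}}))$ samples are needed even if the source densities are known and the mixing function is one of two given maps. Second, a superpolynomial bound persists for mixing functions whose Jacobians are uniformly close to the identity. Third, there are models in which a fit within $\delta^5e^{-C\Lambda}$ forces recovery. The dimension needed for polynomially stable recovery is thus of order $\log D_{\mathrm x}$.

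Section 2 formulates the problem and reviews earlier work. Section 3 gives the lower bounds. Section 4 gives the matching constructions and the resulting sample complexity. Section 5 concludes, and the appendices contain the proofs.

## 2 Problem formulation and background

### 2.1 Problem formulation of stable source recovery

We write $n:=D_{\mathrm x}\ge2$ and $m:=D_{\mathrm u}\ge1$. The complementary data $u$ have a fixed distribution on $\mathcal U:=[0,1]^m$, and the input data are generated by

$$x=f(s),\qquad p(s|u)=\prod_{i=1}^n p_i(s_i|u),$$

where $f$ is a Borel bijection of $\mathbb R^n$. We call $p$ a *source model* and $(f,p)$ a *candidate*. The law of $(x,u)$ is denoted by $P_{f,p}$, and total variation distance by $\mathrm{TV}$.

A representation $h:\mathbb R^n\to\mathbb R^n$ *recovers the sources at accuracy $\delta$* if there are a permutation $\pi$ and Borel functions $\varphi_i$ such that

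$$\Pr\bigl(|s_i-\varphi_i(h_{\pi(i)}(x))|>\delta\bigr)\le\delta\qquad(i=1,\dots,n). \tag{2}$$

With $u'$ an independent copy of $u$, we measure the dependence of the sources on the complementary data by

$$\kappa(p):=\min_i E\,\mathrm{TV}\bigl(p_i(\cdot|u),p_i(\cdot|u')\bigr).$$

We say that $p$ is *$(\epsilon,\delta)$-stable* if, for every $f$ and every candidate $(\tilde f,\tilde p)$ with

$$\mathrm{TV}(P_{\tilde f,\tilde p},P_{f,p})\le\epsilon\quad\text{and}\quad\kappa(\tilde p)\ge\kappa(p)/2,$$

the representation $\tilde f^{-1}$ recovers the sources at accuracy $\delta$. The condition on $\kappa$ excludes candidates that pack several sources into the digits of one coordinate and fill the remaining coordinates with noise. Our lower bounds always have $\tilde p=p$, so they satisfy it.

We measure sample complexity through model selection. Let $T_\delta(p)$ be the least integer $T$ with the following property. For every list of $M\ge2$ candidates, there is a rule that uses $T\lceil\log_2M\rceil$ independent samples to select a member of the list. Whenever the samples come from a member whose source model is $p$, the selected representation must recover the sources at accuracy $\delta$ with probability at least $3/4$.

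### 2.2 Nonlinear ICA with complementary data

Put $q_i:=\log p_i$, and let primes denote derivatives in $s_i$. Define

$$w(s,u):=(q_1',\dots,q_n',q_1'',\dots,q_n'')^\top .$$

The *variability condition* requires that, for each $s$, the vectors $w(s,u)-w(s,u_0)$ span $\mathbb R^{2n}$ as $u$ varies. For smooth models it implies exact recovery up to a permutation and elementwise invertible functions (Hyvärinen et al., 2019, Theorem 1). Sasaki and Takenouchi (2022, Section 3.2) use the rank of $\nabla_uw$ at a single point instead, which requires $m\ge2n$. They assume $m\ge n$ for a more restricted model.

In both works, the representation is learned by fitting the log-density ratio $r^\star(x,u)=\log\frac{p(x,u)}{p(x)p(u)}$ with a function of the form

$$r(x,u)=\sum_{i=1}^n\psi_i(h_i(x),u)+\psi_0(h(x)). \tag{3}$$

A standard objective, minimized by $r^\star$, is the logistic loss

$$J_{\mathrm{LR}}(r):=E_{p(x,u)}\log(1+e^{-r})+E_{p(x)p(u)}\log(1+e^{r}).$$

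### 2.3 Quantitative identifiability

Lyu and Fu (2022) give a finite-sample bound in terms of the smallest singular value of the variability matrix. Jiang (2026) states bounds in terms of the minimum Kullback–Leibler divergence between the source distributions at two values of $u$. That quantity vanishes for the continuous families studied here. These bounds treat the conditioning of the problem as given, whereas we determine the best conditioning that a given dimension permits.

Buchholz and Schölkopf (2024) prove approximate identifiability for nearly isometric mixing. Nielsen et al. (2025) show, for a family of models that includes language models, that close distributions can have dissimilar representations.

The closest dimension laws concern *linear* ICA. Anderson et al. (2014) construct exponentially close overcomplete models in a fixed observation dimension. Bi et al. (2026) study Gaussian sources whose variances change across environments, and find that the dimension of the variance profiles moves the sample cost between polynomial orders. Our bounds concern square nonlinear mixing, are superpolynomial, and hold for every source model in the class.

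## 3 Lower bounds for low-dimensional complementary data

This section first shows that exact identifiability does not detect the dimension in the motivating example, and then proves that stability does.

### 3.1 Exact recovery with scalar complementary data

The dimensionality experiment of Sasaki and Takenouchi (2022, Section 5.1.2) uses

$$p_i(t|u)=\frac1{\pi\cosh(t-w_i^\top u)},\qquad w_i\in[-1,1]^m. \tag{4}$$

**Proposition 1.** *If $|w_{11}|,\dots,|w_{n1}|$ are distinct and nonzero, then (4) satisfies the variability condition for every $m\ge1$.*

The proof is in Appendix A. The hypothesis holds almost surely for the uniformly drawn weights of that experiment.

### 3.2 Spurious solutions for every analytic source model

Some regularity in $u$ is needed for its dimension to matter, since a measurable change of variables turns any $u$ into a scalar. Fix $0<a\le1$, and let $\mathcal U_a\subset\mathbb C^m$ consist of the points at $\ell^\infty$-distance less than $a$ from $\mathcal U$.

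**Theorem 2.** *Suppose that the source model satisfies the following assumptions:*

- **(A1)** *$p_i(t|u)\le1$ for all $i,t,u$.*
- **(A2)** *There is a compact interval $\mathcal S$ with $\Pr(s\in\mathcal S^n)\ge0.99$ such that $\log p_i(t|u)=q_i(t,u)-\log Z_i(u)$ on $\mathcal S\times\mathcal U$. Here $q_i$ is continuous, and each $q_i(t,\cdot)$ extends holomorphically to $\mathcal U_a$ with $|q_i|\le n$.*

*There is $c=c(a)>0$ with the following property. If $m\le c\log n$ and $0<\delta\le1/64$, then there is a $C^\infty$ diffeomorphism $g$ of $\mathbb R^n$ such that, for every $f$:*

1. *$\mathrm{TV}(P_{f\circ g,p},P_{f,p})\le e^{-c\Lambda}$.*
2. *Some $r$ of the form (3) with $h=(f\circ g)^{-1}$ satisfies $J_{\mathrm{LR}}(r)-J_{\mathrm{LR}}(r^\star)\le e^{-c\Lambda}$.*
3. *For both $z=g(s)$ and $z=g^{-1}(s)$,*

$$\frac1n\sum_{i=1}^n\max_j\sup_{\varphi\ \mathrm{Borel}}\Pr\bigl(|s_i-\varphi(z_j)|\le\delta\bigr)\le\frac12. \tag{5}$$

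*In particular, $p$ is not $(e^{-c\Lambda},\delta)$-stable.*

The proof is in Appendix B. Assumption (A1) fixes the unit in which $\delta$ is measured. The generous bound $n$ in (A2) accommodates unbounded sources. For fixed $m$ and large $n$, model (4) satisfies both assumptions with $a=1/(m+1)$ and $\mathcal S=\{|t|\le m+\log(200n)\}$. So do Gaussian sources with bounded holomorphic natural parameters and variances in a fixed interval $[1,V]$.

The mechanism is as follows. The data constrain a point $s$ only through its likelihood function $u\mapsto p(s|u)$. An analytic function of $m$ variables is specified to precision $e^{-k}$ by $O((k/m))^{m+1}$ bits when $k\ge m$; this is the classical entropy estimate for analytic functions (see Kolmogorov and Tikhomirov, 1959). Specifying $n$ sources takes about $n\log(1/\delta)$ bits. When the first number is much smaller than the second, very different source vectors have almost the same likelihood function, and we can permute them. Equating the two numbers gives (1).

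### 3.3 Spurious solutions with well-conditioned mixing

The map in Theorem 2 oscillates rapidly. One might hope that a Lipschitz constraint on the mixing function removes the difficulty. The next theorem shows that it does not.

**Theorem 3.** *Suppose that the source model satisfies the following assumption:*

- **(A3)** *Each $\log p_i(t|u)$ extends holomorphically from $(-a,a)\times\mathcal U$ to $\{t\in\mathbb C:|t|<a\}\times\mathcal U_a$, with modulus at most $B$.*

*There is $c=c(a,B)>0$ with the following property. If $m\le c\log n$ and $\epsilon:=\exp(-mn^{1/(150m)})$, then there is a volume-preserving $C^\infty$ diffeomorphism $g$ such that:*

1. *$\|Dg-\mathrm{Id}\|\le1/2$ and $\|D(g^{-1})-\mathrm{Id}\|\le1/2$ everywhere.*
2. *$e^{-\epsilon}p(s|u)\le p(g(s)|u)\le e^{\epsilon}p(s|u)$ for all $s,u$.*
3. *For some $i$, and for both $z=g(s)$ and $z=g^{-1}(s)$, we have $\Pr(|s_i-\varphi(z_j)|>c)>c$ for all $j$ and all Borel $\varphi$.*

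The proof is in Appendix C. Model (4) satisfies (A3) with $a=1/(m+1)$ and $B=O(m)$. Conclusion 2 gives $\mathrm{TV}(P_{f\circ g,p},P_{f,p})\le\epsilon$, which is superpolynomially small whenever $m=o(\log n)$. We have not optimized the number 150.

The map mixes two sources by a constant amount, while many other sources move very slightly to cancel the change in likelihood for all $u$ at once. Divergence-free flows were used to produce spurious solutions by Buchholz et al. (2022). The new point is the simultaneous cancellation, with derivative bounds independent of $n$. The construction implicitly contains a score matching estimator (Hyvärinen, 2005), through which the other sources reveal the densities that must be preserved.

## 4 Source models attaining the bounds

This section shows that the exponent in Theorem 2 cannot be improved. Here $u$ is uniform on $\mathcal U$.

### 4.1 Stable source recovery

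**Theorem 4.** *There is an absolute constant $C$ such that the following statements hold.*

1. *For all $n$, $m$ and $0<\delta\le1/64$, there is a smooth source model on $[-1,1]^n$ that satisfies (A1–2) with $a=1$ and is $(\delta^5e^{-C\Lambda},\delta)$-stable.*
2. *If $m\ge\log_2(2n)$, there is a single source model that satisfies (A1–3) with $a=B=1$ and is $(\delta^2n^{-C},\delta)$-stable for every $0<\delta\le1/64$.*

The proof is in Appendix D. The first model writes the binary digits of each quantized source, and of its square, into the Fourier coefficients of the log-likelihood. The second is an exponential family with sufficient statistics $s_i$ and $s_i^2$.

No regularity is imposed on the competing candidate, so the usual argument with cross-derivatives is unavailable. Instead we exchange coordinates between two independent samples, as in direct sum testing (Dinur and Golubev, 2019). We also use the fact that a sum and a sum of squares determine an unordered pair, as in the Sidon sets of Erdős and Turán (1941). The resulting Lemma 7 is an elementary relative of the theorem of Friedgut et al. (2002) and its extensions (Jendrej et al., 2015; Rubinstein and Safra, 2015).

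### 4.2 Sample complexity

**Corollary 5.** *Fix $a$ and $0<\delta\le1/64$. Let $T^\star(n,m)$ be the infimum of $T_\delta(p)$ over the source models satisfying (A1–2). Then*

$$\log T^\star(n,m)=\Theta\bigl(m\,n^{1/(m+1)}\bigr)\qquad\text{for }1\le m\le c\log n,$$

*with constants depending only on $a$ and $\delta$. For any sequence $m=m(n)$, the quantity $T^\star(n,m)$ is polynomially bounded if and only if $m=\Omega(\log n)$.*

The proof is in Appendix E. Table 1 summarizes the regimes.

**Table 1.** Smallest sample complexity over analytic source models, at fixed accuracy.

| $D_{\mathrm u}$ | $T^\star$ |
|---|---|
| $1$ | $\exp\Theta(D_{\mathrm x}^{1/2})$ |
| fixed | $\exp\Theta(D_{\mathrm x}^{1/(D_{\mathrm u}+1)})$ |
| $o(\log D_{\mathrm x})$ | superpolynomial |
| $\Omega(\log D_{\mathrm x})$ | polynomial |

The lower bound extends to estimators that need not choose from the list, if the $\varphi_i$ in (2) are required to be $L$-bi-Lipschitz bijections with $L\ge1$. Suppose that one representation recovered the sources of both candidates in Theorem 2 at accuracy $\delta/(1+L^2)$. Composing one family of elementwise functions with the inverses of the other would contradict (5). Hence any successful estimator distinguishes the two candidates.

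## 5 Conclusion

For analytic source models, the dimension of the complementary data controls the stability of nonlinear ICA through the exponent $D_{\mathrm u}D_{\mathrm x}^{1/(D_{\mathrm u}+1)}$. This supports the view of Sasaki and Takenouchi that the dimension matters, and places the threshold at $\log D_{\mathrm x}$.

The bounds are asymptotic and do not predict the numerical results for five or ten sources. The upper bounds concern suitably chosen source models and make no computational claim. For bi-Lipschitz mixing, the sharp exponent remains open, as does the question whether a constant fraction of the sources can be damaged.

## Appendix A. Proof of Proposition 1

Fix $s$ and take $u=(t,0,\dots,0)$. If variability fails, a nontrivial linear combination of the functions $\tanh(s_i-w_{i1}t)$ and $\cosh^{-2}(s_i-w_{i1}t)$ is constant on $[0,1]$. It is then constant as a meromorphic function of $t$.

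The poles of the $i$-th pair that are nearest to the real axis lie at distance $\pi/(2|w_{i1}|)$ from it. Among the pairs with a nonzero coefficient, take the one with the largest $|w_{i1}|$. At its nearest pole all other terms are holomorphic, and its own two terms have poles of orders one and two. They cannot cancel, which is a contradiction. ∎

## Appendix B. Proof of Theorem 2

### B.1 Preliminaries

The following facts are also used in Appendix C. For fixed $\gamma>0$ and $y=m/\log n$, we have $mn^{\gamma/m}/\log n=ye^{\gamma/y}$. Thus

$$\frac{mn^{\gamma/m}}{\log n}\to\infty\quad\text{as}\quad \frac m{\log n}\to0. \tag{6}$$

Also, $1\le m\le c\log n$ forces $n$ to be large when $c$ is small.

Let $k\ge m$ be an integer. Partition $\mathcal U$ into $\lceil2/a\rceil^m$ equal cubes $D$ with centres $u_D$. Their half-sides are at most $a/4$. Let $\phi(u)\in\mathbb R^N$ list the functions $1_D(u)((u-u_D)/a)^\nu$ with $|\nu|<k$. Then $|\phi(u)|\le\sqrt N$ and

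$$N=\lceil2/a\rceil^m\binom{k-1+m}{m}\le(Ak/m)^m,\qquad A:=2e\lceil2/a\rceil. \tag{7}$$

Suppose that a holomorphic function is bounded by $M$ on a polydisc. By Cauchy's estimate on complex lines through the centre, its homogeneous Taylor term of degree $j$ is bounded by $M\rho^j$ on the polydisc scaled by $\rho<1$. On the polydisc scaled by $1/4$, the Taylor polynomial of degree less than $k$ therefore has modulus at most $\frac43M$ and error at most $\frac43M4^{-k}$.

### B.2 Main proof

Set

$$k:=\lfloor\Lambda/(12A)\rfloor,\qquad \epsilon:=6n^24^{-k},\qquad H:=3kN.$$

Since $\Lambda\ge mn^{1/(2m)}$, (6) shows that for small $c$ we have $k\ge m$ and $12\epsilon\le\min(e^{-c\Lambda},0.01)$. By (7) and $3m\le3^m$,

$$H\le(3Ak/m)^{m+1}\le\tfrac1{16}\,n\log(1/\delta). \tag{8}$$

**Step 1: Classes of likelihood functions.** Put $K:=\mathcal S^n$ and $L_s(u):=\sum_iq_i(s_i,u)$. For $s\in K$, the function $L_s$ is uniformly within $\frac43n^24^{-k}$ of an element of the span of $\phi$ whose supremum norm is at most $2n^2$.

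In an $N$-dimensional normed space, a ball of radius $2n^2$ is covered by $(1+4^{k+1})^N\le e^H$ balls of radius $n^24^{-k}$. Hence the functions $L_s$ fall into at most $e^H$ classes, each of diameter at most $5n^24^{-k}$.

Divide $K$ into equal cubical cells of side at most $\delta$, and let $\bar s$ be the centre of the cell containing $s$. By uniform continuity we may take the cells so small that $\|L_s-L_{\bar s}\|_\infty\le n^24^{-k}/2$. Give each cell the class of its centre, and let $K_w$ be the union of the cells of class $w$. Then

$$|\log p(s|u)-\log p(s'|u)|\le\epsilon\qquad(s,s'\in K_w,\ u\in\mathcal U). \tag{9}$$

Averaging the densities over $u$ gives the same bound for the marginal $p(s)$.

**Step 2: A permutation within each class.** Label the $M_w$ cells of class $w$ by $l\in\mathbb Z/M_w\mathbb Z$. Let $J$ be a common multiple of all $M_w$. Split each cell into $J^n$ equal subcubes, indexed by $d\in\{1,\dots,J\}^n$. Let $g_0$ translate the subcube $(l,d)$ onto the subcube

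$$(l',d),\qquad l':=d_1+\dots+d_n-l \pmod{M_w},$$

of the same class. Let $g_0$ be the identity outside $K$ and on subcube boundaries. It is a volume-preserving involution. By (9), the laws of $(g_0(s),u)$ and $(s,u)$ are within $\epsilon$ in total variation.

Suppose that $s$ is uniform on $K_w$. Since $n\ge2$, the label $l'$ is uniform given $l$ and the offset $s_j-\bar s_j$. The coordinate $g_{0,j}(s)$ is a function of $l'$ and this offset. Therefore **$g_{0,j}(s)$ is independent of $\bar s$**.

**Step 3: Smoothing.** We use a standard way of realizing permutations of cubes by diffeomorphisms (compare Brenier and Gangbo, 2003). Shrink all subcubes slightly about their centres, by the same factor, so that the remaining set $E\subset K$ has probability at most $\epsilon/n^2$.

There is a diffeomorphism $g_1$, supported in the interior of $K$, that permutes the subcube centres as $g_0$ does and is a translation near each of them. To obtain it, move the centres one at a time along smooth arcs that avoid the others, using a spare position for each exchange. Each move is the flow of a time-dependent field that is spatially constant near the moving point and zero near the others.

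Let $g_2$ be a diffeomorphism, supported in the interiors of the subcubes, that contracts each shrunken subcube about its centre by a common small factor. Then $g:=g_2^{-1}\circ g_1\circ g_2$ maps $K$ onto $K$, and both $g$ and $g^{-1}$ agree with $g_0$ outside $E$. The total variation in conclusion 1 is therefore at most $2\epsilon$.

For conclusion 2, take

$$r(x,u):=\sum_i\log p_i(h_i(x)|u)-\log p(h(x)),$$

where the last term contains the marginal density of the sources. Then $r=r^\star$ when $s\notin K$. By (9), $|r-r^\star|\le2\epsilon$ on $K\setminus E$. By (A2), $|r-r^\star|\le4n^2$ on $E$. Both terms of $J_{\mathrm{LR}}$ are 1-Lipschitz in $r$ and involve the same marginal of $s$. Hence the excess loss is at most $12\epsilon$.

**Step 4: Failure of recovery.** Let $\bar P$ be obtained from the law of $s$ by averaging its density on each $K_w$. By (9), this changes the law by at most $\epsilon$ in total variation.

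Choose $t_i(w)$ to maximize $\bar P(|\bar s_i-t|\le3\delta/2\mid K_w)$ over $t$. The independence in Step 2 and the bound $|s_i-\bar s_i|\le\delta/2$ give, for all $j$ and $\varphi$,

$$\bar P\bigl(|s_i-\varphi(g_{0,j}(s))|\le\delta\mid K_w\bigr)\le\bar P\bigl(|s_i-t_i(w)|\le2\delta\mid K_w\bigr).$$

Put $X_w:=\#\{i:|s_i-t_i(w)|\le2\delta\}$. Returning to the true law, the left-hand side of (5) is at most

$$0.01+3\epsilon+\tfrac1n\,E\max_wX_w .$$

Given $u$, the variable $X_w$ is a sum of independent indicators, each with mean at most $4\delta$ by (A1). For $\lambda:=\log(1/(4\delta))$ this gives $Ee^{\lambda X_w}\le2^n$. We have $\lambda\ge\log16$ and $\lambda\ge\frac23\log(1/\delta)$. Jensen's inequality and (8) now yield

$$E\max_wX_w\le\frac1\lambda\log\sum_wEe^{\lambda X_w}\le\frac{H+n\log2}{\lambda}\le\Bigl(\frac3{32}+\frac14\Bigr)n.$$

This proves (5). ∎

## Appendix C. Proof of Theorem 3

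Constants in $O(\cdot)$ depend only on $a$ and $B$. Vectors carry the Euclidean norm, and derivatives the corresponding operator norms. The symbol $O_1(\cdot)$ bounds a function together with its first derivative.

Put $k:=\lceil mn^{1/(150m)}\rceil$. By (6), for small $c$ the ratio $k/\log n$ exceeds any prescribed constant. By (7),

$$Nk^{11}\le(2A)^m(2m)^{11}n^{12/150}\le n^{0.09}. \tag{10}$$

**Step 1: Polynomial features.** Let $q_i:=\log p_i$ and $I:=[-a/8,a/8]$. The derivative $q_i'$ is bounded by $2B/a$ on $\{|t|<a/2\}\times\mathcal U_a$. Expand it jointly in $(t,u)$ about each $(0,u_D)$, as in Appendix B.1. This gives polynomials $F_i:\mathbb R\to\mathbb R^N$ of degree less than $k$ such that, on $I\times\mathcal U$,

$$q_i'=\phi^\top F_i+O(4^{-k}),\qquad|\phi^\top F_i|+|\phi^\top F_i'|=O(1),\qquad|F_i|=O(\sqrt N). \tag{11}$$

The last two bounds are Cauchy estimates.

Choose a smooth $\omega:\mathbb R\to[0,1]$ supported in the interior of $I$. We require that it equal one on $I$ outside a set of length $|I|/(8k^2)$, and that $\omega^{(r)}=O(k^{2r})$ for $r\le2$.

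For a polynomial $P$ of degree at most $k$, also a vector-valued one, the Markov brothers' inequality states that $\sup_I|P'|\le(2k^2/|I|)\sup_I|P|$. Thus $|P|$ is at least half its maximum on a subinterval of length $|I|/(4k^2)$, and

$$\sup_I|P|^2=O(k^2)\int\omega|P|^2. \tag{12}$$

**Step 2: A set of sources in which each has small influence.** Define

$$\lambda:=16^{-k},\qquad M_i:=\int\omega F_iF_i^\top,\qquad\Sigma_S:=\lambda\,\mathrm{Id}+\sum_{i\in S}M_i .$$

By (11), $\log\det\Sigma_S$ varies by at most $C_1Nk$ over all $S\subset\{1,\dots,n\}$. Put $\eta:=2C_1Nk/n$, and let $S$ minimize $\log\det\Sigma_S-\eta|S|$. Comparison with the full set gives $|S|\ge n/2$.

Write $\Sigma:=\Sigma_S$, $\alpha_i:=\Sigma^{-1/2}F_i$ and $\beta_i:=\omega\alpha_i$. For $i\in S$, comparison with $S\setminus\{i\}$ gives

$$\int\omega|\alpha_i|^2=\operatorname{tr}(\Sigma^{-1}M_i)\le-\log\det(\mathrm{Id}-\Sigma^{-1/2}M_i\Sigma^{-1/2})\le\eta.$$

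By (12) and the Markov brothers' inequality, $\alpha_i$, $\beta_i$ and their first two derivatives are $O(k^5\sqrt\eta)$ on $I$. By (10), they are all bounded there by

$$\tau:=n^{-0.45}.$$

Relabel the sources so that $1,2\in S$. Put $R:=S\setminus\{1,2\}$ and $y:=(s_i)_{i\in R}$. The vector $\theta:=\Sigma^{1/2}\phi(u)$ satisfies

$$\theta^\top\alpha_i=\phi^\top F_i,\qquad|\lambda\Sigma^{-1}\theta|\le4^{-k}\sqrt N. \tag{13}$$

**Step 3: A good set and a cutoff.** Define the positive definite matrix

$$G(y):=\lambda\Sigma^{-1}+\sum_{i\in R}\beta_i(y_i)\alpha_i(y_i)^\top,$$

and put

$$\hat\theta(y):=-G^{-1}\sum_{i\in R}\beta_i'(y_i),\qquad\gamma_l(t,y):=\hat\theta(y)^\top\alpha_l(t)\quad(l=1,2).$$

With $c_0:=e^{-B}/4$ and a large constant $C_0$, let

$$\mathcal G:=\{y:\ G\succeq2c_0\mathrm{Id},\ \ |\gamma_l|+|\partial_t\gamma_l|\le C_0\text{ on }I\text{ for }l=1,2\}.$$

We claim that $\Pr(y\in\mathcal G\mid u)\ge1/2$ for every $u$. Since $p_i\ge e^{-B}$ on $I$, conditional independence gives

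$$E[G|u]\succeq e^{-B}(1-2\eta)\mathrm{Id},\qquad E\bigl[\|G-E[G|u]\|_F^2\,\big|\,u\bigr]\le n\tau^4=n^{-0.8}.$$

Next, consider $\xi:=\sum_{i\in R}(\beta_i'+\beta_iq_i')$. Given $u$, its summands are independent, and they are centred by integration by parts. Thus $E[|\xi|^2\mid u]=O(n\tau^2)=O(n^{0.1})$. By (11) and (13),

$$G(\hat\theta-\theta)=-\xi-\lambda\Sigma^{-1}\theta+O(n4^{-k})=-\xi+O(1).$$

By Chebyshev's inequality, with probability at least $1/2$ we have both $G\succeq2c_0\mathrm{Id}$ and $|\hat\theta-\theta|=O(n^{0.05})$. On this event, $\gamma_l$ and $\partial_t\gamma_l$ differ from $\phi^\top F_l$ and $\phi^\top F_l'$ by $O(n^{-0.4})$. The claim follows from (11).

The first two derivatives of $G$ are $O(\sqrt n\tau^2)=O(n^{-0.4})$. Wherever $G\succeq c_0\mathrm{Id}$, the same holds for the derivatives of $G^{-1}$, and

$$\|D\hat\theta\|=O(n^{-0.4}\cdot n\tau+\sqrt n\tau)=O(n^{0.15}).$$

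At such points, the $y$-gradients of $\gamma_l$ and $\partial_t\gamma_l$ are $O(n^{-0.3})$. Put $\rho:=n^{1/4}$. Integrating along segments shows that, within distance $3\rho$ of $\mathcal G$ and for $t\in I$,

$$G\succeq c_0\mathrm{Id},\qquad\gamma_l=O_1(1). \tag{14}$$

To construct a cutoff, start from the $1/\rho$-Lipschitz function $\min\{1,(2-\operatorname{dist}(y,\mathcal G)/\rho)_+\}$. Take a fixed smooth, compactly supported density of finite Fisher information, rescaled to $[-1/\rho,1/\rho]$. Convolve the function with the product of $|R|$ copies of this density, and call the result $\chi$.

The product density is supported in a ball of radius $\sqrt n/\rho=\rho$. Its coordinate scores are independent and centred. By Cauchy–Schwarz, its derivative in any unit direction therefore has $L^1$ norm $O(\rho)$. Consequently $\chi$ is smooth, equals one on $\mathcal G$, vanishes beyond distance $3\rho$ from $\mathcal G$, and satisfies

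$$\|D\chi\|\le1/\rho,\qquad\|D^2\chi\|=O(1).$$

**Step 4: A divergence-free field.** Fix a smooth $\Phi(s_1,s_2)$, supported in the interior of $I^2$ and equal to $s_2^2/2$ near the origin. Put $\psi:=\Phi\chi$. With $e_i$ the coordinate vectors, define

$$X_l:=e_l-Y_l,\qquad Y_l:=\sum_{i\in R}\bigl(\beta_i(y_i)^\top G^{-1}\alpha_l(s_l)\bigr)e_i\qquad(l=1,2),$$

$$W:=\psi\,(X_1X_2^\top-X_2X_1^\top),\qquad v_i:=\sum_j\partial_jW_{ij}.$$

Since $W$ is antisymmetric, $v$ is divergence-free. Moreover, $v_i=0$ unless $i\in S$ and $s_i$ lies in the interior of $I$.

On the support of $\psi$, the field $Y_l$ and its first two derivatives are $O(\sqrt n\tau^2)=O(n^{-0.4})$. There we also have

$$\operatorname{div}X_l=\gamma_l(s_l,y)+\sum_{i\in R}\beta_i^\top G^{-1}(\partial_iG)G^{-1}\alpha_l=\gamma_l(s_l,y)+O_1(n\tau^4).$$

The product rule gives

$$v=\operatorname{div}(\psi X_2)X_1-\operatorname{div}(\psi X_1)X_2+\psi\,(DX_1\,X_2-DX_2\,X_1).$$

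Using (14) and the bounds on $\chi$, we obtain

$$v=\chi\bigl[(\partial_2\Phi+\Phi\gamma_2)e_1-(\partial_1\Phi+\Phi\gamma_1)e_2\bigr]+O_1(n^{-0.4}). \tag{15}$$

In particular, $v=O_1(1)$ on $\mathbb R^n$. Its flow $g_t$ preserves volume and satisfies

$$Dg_t=\mathrm{Id}+\int_0^tDv(g_{t'})\,dt'+O(t^2)\qquad(|t|\le1). \tag{16}$$

Take $g:=g_{t_0}$ for a sufficiently small constant $t_0\in(0,1]$. This gives conclusion 1.

**Step 5: Conservation of the likelihood.** The definition of $G$ gives

$$\sum_{i\in S}\alpha_i(s_i)X_{l,i}=\alpha_l-(G-\lambda\Sigma^{-1})G^{-1}\alpha_l=\lambda\Sigma^{-1}G^{-1}\alpha_l.$$

Since $\alpha_i$ depends only on $s_i$ and $W_{ii}=0$,

$$\sum_{i\in S}\alpha_iv_i=\sum_j\partial_j\sum_{i\in S}\alpha_iW_{ij}=\lambda\Sigma^{-1}\sum_j\partial_j\bigl[\psi G^{-1}(\alpha_1X_{2,j}-\alpha_2X_{1,j})\bigr].$$

The last sum is $O(n)$. Multiplying by $\theta^\top$ and using (11) and (13), we get

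$$\Bigl|\sum_{i:\,s_i\in I}q_i'(s_i,u)\,v_i(s)\Bigr|=O(n^24^{-k})\le e^{-k}\le\epsilon.$$

Coordinates outside $I$ do not move, and coordinates in $I$ stay in $I$. Integration along the flow proves conclusion 2.

**Step 6: The first source is not recovered.** Let $z=g^{\pm1}(s)$. For $(s_1,s_2)$ near the origin, (15) gives

$$\partial_2v_1=\chi\,(1+O(|s_2|))+O(n^{-0.4}).$$

Choose a small constant $r\le a/8$, and decrease $t_0$ if necessary. Then $\partial_2v_1\ge1/2$ for times $|t|\le t_0$ along every trajectory that starts with $y\in\mathcal G$ and $|s_1|,|s_2|\le r$. By (16), at these starting points

$$|\partial z_1/\partial s_2|\ge\sigma:=t_0/4.$$

For $j\ne1$, conclusion 1 gives $\partial z_j/\partial s_j\ge1/2\ge\sigma$ everywhere.

Fix $j$. Put $l:=2$ if $j=1$, and $l:=j$ otherwise. Condition on $u$ and on all sources other than $s_1$ and $s_l$. If $j=1$, restrict to the event $y\in\mathcal G$, which has probability at least $1/2$.

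On $[-r,r]^2$, the pair $(s_1,s_l)$ has density at least $e^{-2B}$. On this square, $z_j$ is 2-Lipschitz and $|\partial z_j/\partial s_l|\ge\sigma$. Let $z^0$ be its value at the centre. For $|s_1|\le\sigma r/4$, the range of $z_j$ as $s_l$ varies contains $[z^0-\sigma r/2,z^0+\sigma r/2]$. Hence $(s_1,z_j)$ has density at least $e^{-2B}/2$ on

$$[-\sigma r/4,\sigma r/4]\times[z^0-\sigma r/2,z^0+\sigma r/2].$$

For any $\varphi$, the inequality $|s_1-\varphi(z_j)|>\sigma r/8$ holds on at least half of this rectangle. Its unconditional probability is therefore at least $e^{-2B}\sigma^2r^2/16$. Decreasing $c$ gives conclusion 3. ∎

## Appendix D. Proof of Theorem 4

All constants in this appendix are absolute. For four points $s^1,\dots,s^4$ and a function $F$, write

$$\Delta F:=F(s^1)+F(s^2)-F(s^3)-F(s^4).$$

The proof uses two lemmas.

**Lemma 6.** *Let $0<\delta\le1/64$. Let $t:[-1,1]\to[0,1]$ be Borel with $|2t(y)-1-y|\le\delta/2$, and put $t_i:=t(s_i)$. Let $p(s|u)\propto e^{\ell(s,u)}$ on $[-1,1]^n$, where $\ell=\sum_i\ell_i(t_i,u)$ and $|\ell_i|\le1/(4n)$. Suppose that the following hold for some $0<\zeta\le1$:*

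- **(B1)** *For any four points, any $i$ and any $\beta\in\mathbb R$,*
$$\int|\Delta\ell(\cdot,u)-\beta|\,du\ge\zeta\max\{|\Delta t_i|,|\Delta(t_i^2)|\}.$$
- **(B2)** *Each $\ell_i(\cdot,u)$ is $1/\zeta$-Lipschitz on the range of $t$.*

*Put $\epsilon:=c_1\zeta^3\delta^2/n$, where $c_1>0$ is a small absolute constant. Then every source model $p^\circ$ with $\mathrm{TV}(P_{\mathrm{id},p^\circ},P_{\mathrm{id},p})\le\epsilon$ is $(\epsilon,\delta)$-stable.*

**Lemma 7.** *Let $z^1,z^2$ be independent samples from a product measure on $\mathbb R^n$, and let $F:\mathbb R^n\to[0,1]$ satisfy $E|F(z^1)-F(z^2)|\ge1/8$. For each $j$, form $z^3,z^4$ by exchanging the first $j$ coordinates of $z^1$ and $z^2$. Suppose that $E|\Delta F|\le\theta$ and $E|\Delta(F^2)|\le\theta$ for every $j$. Then there are an index $j$ and a Borel function $\varphi$, with values in the range of $F$, such that*

$$E|F(z^1)-\varphi(z^1_j)|\le128\,\theta.$$

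### D.1 Main proof

For $\nu\in\{1,\dots,K\}^m$, let $b_\nu(u):=\prod_j\cos(\pi\nu_ju_j)$. These functions are orthogonal, have mean zero, and have squared norm $2^{-m}$. They are bounded by one on $\mathcal U$ and by $e^{\pi mK}$ on $\mathcal U_1$. Integration against $b_\nu$ gives

$$\int\Bigl|\sum_\nu c_\nu b_\nu(u)-\beta\Bigr|\,du\ge2^{-m}\max_\nu|c_\nu|. \tag{17}$$

**Part 1.** Put $L:=\lceil\log_2(4/\delta)\rceil$ and divide $[-1,1]$ into $2^L$ equal intervals. Let $\iota(y)\in\{0,\dots,2^L-1\}$ be the index of the interval containing $y$, and put $t:=2^{-L}\iota$.

The integers $\iota(s_i)$ and $\iota(s_i)^2$, for $i=1,\dots,n$, have $3nL$ binary digits in total. Set $K:=\lceil(3nL)^{1/(m+1)}\rceil$, and assign these digits to distinct slots

$$(\nu,r)\in\{1,\dots,K\}^m\times\{0,\dots,K-1\}.$$

Let $d_{\nu r}(s)$ be the digit in a slot, or zero if the slot is empty. Define

$$\ell(s,u):=\gamma\sum_\nu\Bigl(\sum_r3^rd_{\nu r}(s)\Bigr)b_\nu(u),\qquad\gamma:=\bigl(4nK^m3^Ke^{\pi mK}\bigr)^{-1}.$$

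Each digit depends on a single $t_i$. Thus $\ell=\sum_i\ell_i(t_i,u)$, with $|\ell_i|\le1/(4n)$ on $\mathcal U_1$.

Suppose that $\Delta t_i\ne0$ or $\Delta(t_i^2)\ne0$. Then $\Delta d_{\nu r}\ne0$ for some slot. A sum of two binary digits is a ternary digit, so uniqueness of ternary expansions shows that $\sum_r3^r\Delta d_{\nu r}$ is a nonzero integer for this $\nu$. By (17), the integral in (B1) is at least $2^{-m}\gamma$.

Since $|\Delta t_i|$ and $|\Delta(t_i^2)|$ are at most two, (B1) holds with $\zeta:=2^{-m-1-L}\gamma$. So does (B2), because distinct values of $t$ are at least $2^{-L}$ apart. Both $mK$ and $\log n$ are $O(\Lambda)$. Therefore $\zeta\ge\delta e^{-O(\Lambda)}$, and the number $\epsilon$ in Lemma 6 is at least $\delta^5e^{-O(\Lambda)}$.

Finally, replace each digit by a smooth $[0,1]$-valued function of its source that agrees with it outside a set of small measure. If these sets are small enough, the resulting model $p^\circ$ is within $\epsilon$ of $p$. Its source densities are at most $e^{1/4}/2<1$, and it satisfies (A2) with $\mathcal S=[-1,1]$ and $a=1$. Lemma 6 proves Part 1.

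**Part 2.** Use only the first $m_0:=\lceil\log_2(2n)\rceil$ coordinates of $u$, and take $K=2$. Choose $2n$ distinct functions $b_1,\dots,b_{2n}$ among the $b_\nu$. Define

$$t(y):=\frac{1+y}2,\qquad\ell_i(t,u):=\gamma\bigl(t\,b_{2i-1}(u)+t^2b_{2i}(u)\bigr),\qquad\gamma:=\frac{e^{-2\pi m_0}}{8n}.$$

Then (B1–2) hold with $\zeta:=2^{-m_0}\gamma\ge n^{-O(1)}$, the first by (17).

The bound $|\ell_i|\le1/(4n)\le1/8$ holds for complex $|s_i|\le1$ and $u\in\mathcal U_1$. The normalizer $Z_i(u):=\int_{-1}^1e^{\ell_i}ds_i$ thus satisfies $|Z_i/2-1|\le e^{1/8}-1$. Hence $\log p_i=\ell_i-\log Z_i$ is holomorphic with modulus at most one, and (A1–3) hold. Lemma 6 with $p^\circ=p$ proves Part 2. ∎

### D.2 Proof of Lemma 6

We first bound $\kappa(p)$. Apply (B1) with $s^2=s^4$, and with $s^1,s^3$ differing only in their $i$-th coordinates $y,y'$. Writing $D(u):=\log p_i(y|u)-\log p_i(y'|u)$, we get

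$$\iint|D(u)-D(u')|\,du\,du'\ge\zeta|t(y)-t(y')|.$$

The logarithm is 4-Lipschitz on the range of $p_i$. For independent uniform $y,y'$,

$$E|t(y)-t(y')|\ge1/3-\delta/2\ge0.32. \tag{18}$$

Averaging over $y,y'$ gives $\kappa(p)=\Omega(\zeta)$. For small $c_1$, it follows that $\kappa(p^\circ)\ge\kappa(p)-2\epsilon=\Omega(\zeta)$.

Now let $(\tilde f,\tilde p)$ be a candidate as in the definition of stability of $p^\circ$. Its law is within $2\epsilon$ of $P_{f,p}$. We work in the coordinates $z=\tilde f^{-1}(f(s))$. Extend $t$ by the value $t(-1)$ outside $[-1,1]$, so that $t_i$ and $\ell(\cdot,u)$ become functions of $z\in\mathbb R^n$.

Let $P_u$ be the law of $z$ given $u$ under $(f,p)$. Let $Q_u$ be the product measure $\tilde p(\cdot|u)$, and put $\epsilon_u:=\mathrm{TV}(P_u,Q_u)$. Then $\int\epsilon_u\,du\le2\epsilon$. Choose $u_0$ with $\epsilon_{u_0}\le2\epsilon$, and write $Q:=Q_{u_0}$.

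We have $P_u=\rho_uP_{u_0}$, where

$$\log\rho_u(z)=\ell(z,u)-\ell(z,u_0)+\mathrm{const}(u),\qquad|\log\rho_u|\le1.$$

Consequently, in the total variation norm of signed measures,

$$\|Q_u-\rho_uQ\|=O(\epsilon_u+\epsilon). \tag{19}$$

**Each source is close to a function of one coordinate.** The exchange $(z^1,z^2)\mapsto(z^3,z^4)$ of Lemma 7 preserves both $Q\otimes Q$ and $Q_u\otimes Q_u$. Thus (19) gives

$$E_{Q\otimes Q}\bigl|\rho_u(z^1)\rho_u(z^2)-\rho_u(z^3)\rho_u(z^4)\bigr|=O(\epsilon_u+\epsilon).$$

Since $|\log\rho_u|\le1$, we may pass to logarithms:

$$E_{Q\otimes Q}|\Delta\ell(\cdot,u)-\Delta\ell(\cdot,u_0)|=O(\epsilon_u+\epsilon).$$

Integrating over $u$ and using (B1) shows that $E|\Delta t_i|$ and $E|\Delta(t_i^2)|$ are $O(\epsilon/\zeta)$.

The density $p_i$ is at least $e^{-1/4}$ times the uniform density. By (18),

$$E_{Q\otimes Q}|t_i(z^1)-t_i(z^2)|\ge0.32e^{-1/2}-4\epsilon\ge1/8.$$

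Lemma 7 therefore provides functions $\hat t_i=\varphi_i(z_{j(i)})$ with

$$E_Q|t_i-\hat t_i|=O(\epsilon/\zeta). \tag{20}$$

The same bound holds under $P_{u_0}$, and hence under every $P_u$, because $\rho_u\le e$. By Markov's inequality, the event $|t_i-\hat t_i|>\delta/4$ has probability $O(\epsilon/(\zeta\delta))$. Passing from $p$ to $p^\circ$ adds at most $\epsilon$. Thus, under $p^\circ$,

$$\Pr\bigl(|s_i-(2\hat t_i-1)|>\delta\bigr)\le O\bigl(\epsilon/(\zeta\delta)\bigr)+\epsilon\le\delta.$$

**The indices form a permutation.** Suppose that some $j$ is not among the $j(i)$. Define $\hat\rho_u$ by replacing each $t_i$ by $\hat t_i$ in $\rho_u$. By (B2), (19) and (20),

$$\|Q_u-\hat\rho_uQ\|=O(\epsilon_u+n\epsilon/\zeta^2).$$

The function $\hat\rho_u$ does not depend on $z_j$, and $Q$ is a product measure. The $j$-th marginal of $\hat\rho_uQ$ is therefore a scalar multiple of $\tilde p_j(\cdot|u_0)$. The scalar differs from one by at most the norm just displayed. Hence

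$$\mathrm{TV}\bigl(\tilde p_j(\cdot|u),\tilde p_j(\cdot|u_0)\bigr)=O(\epsilon_u+n\epsilon/\zeta^2).$$

Integration and the triangle inequality give $\kappa(\tilde p)=O(n\epsilon/\zeta^2)=O(c_1\zeta)$. For small $c_1$, this contradicts $\kappa(\tilde p)\ge\kappa(p^\circ)/2=\Omega(\zeta)$. ∎

### D.3 Proof of Lemma 7

Fix $j$ and write $z=(y,w)$, where $y$ consists of the first $j$ coordinates. Take independent copies $y_0,y_1,y_2,w_0,w_1,w_2$, and put

$$F_{kl}:=F(y_k,w_l),\qquad d_1:=F_{21}-F_{11},\qquad d_2:=F_{12}-F_{11}.$$

With $\Delta F=F_{11}+F_{22}-F_{12}-F_{21}$, direct expansion gives

$$2d_1d_2=\Delta(F^2)-(F_{12}+F_{21}+F_{22}-F_{11})\,\Delta F.$$

Thus $E|d_1d_2|\le2\theta$.

The variables $d_1':=F_{20}-F_{10}$ and $d_2':=F_{02}-F_{01}$ are independent, and they have the same laws as $d_1$ and $d_2$, respectively. Each difference $d_l-d_l'$ is distributed as $\Delta F$, and $|d_l|,|d_l'|\le1$. Writing $A_j:=E|d_1|$ and $B_j:=E|d_2|$, we obtain

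$$A_jB_j=E|d_1'd_2'|\le4\theta.$$

The triangle inequality gives $A_j+B_j\ge1/8$. Hence $\min(A_j,B_j)\le64\theta$.

Note that $A_0=B_n=0$. Let $j\ge1$ be the least index with $B_j\le64\theta$. Then $A_{j-1}\le64\theta$. Resampling all coordinates except the $j$-th therefore changes $F$ by at most $A_{j-1}+B_j\le128\theta$ in expectation. By Fubini's theorem, some fixed values of the resampled coordinates achieve this bound, and they define $\varphi$. ∎

## Appendix E. Proof of Corollary 5

For the lower bound, use the list $\{(f,p),(f\circ g,p)\}$ from Theorem 2. Depending on which member generates the data, the other outputs $g^{-1}(s)$ or $g(s)$. In both cases it fails to recover the sources, by (5). A successful rule is therefore a test whose two error probabilities are at most $1/4$. With $T$ samples this requires

$$\tfrac12\le\mathrm{TV}\bigl(P_{f,p}^{\otimes T},P_{f\circ g,p}^{\otimes T}\bigr)\le Te^{-c\Lambda}.$$

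Thus $T_\delta(p)\ge e^{c\Lambda}/2$. Under (A3), the same argument applies to the mixing functions $\mathrm{id}$ and $g$ of Theorem 3. It gives the bound $\frac12\exp(mn^{1/(150m)})$ at accuracy $c$.

For the upper bound, let $p$ be $(\epsilon,\delta)$-stable. We use the minimum distance rule of Yatracos (1985). Discard the candidates with $\kappa(\tilde p)<\kappa(p)/2$. For each remaining pair, fix an event that attains their total variation distance. Select the candidate whose probabilities on these events are closest, in maximum norm, to the empirical frequencies.

By Hoeffding's inequality, $O(\epsilon^{-2}\log M)$ samples make all these frequencies accurate to $\epsilon/2$ with probability at least $3/4$. The selected law is then within $\epsilon$ of the true one, so its representation recovers the sources. Hence $T_\delta(p)=O(\epsilon^{-2})$, and Part 1 of Theorem 4 proves the first assertion.

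If $m/\log n\to0$ along a subsequence, (6) shows that $T^\star$ is not polynomially bounded. If $m=\Omega(\log n)$ and $m<\log_2(2n)$, then $\Lambda=O(\log n)$, and Part 1 gives a polynomial bound. For $m\ge\log_2(2n)$, Part 2 does so. ∎
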